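# ON THE CONVERGENCE OF NEWTON'S METHOD FOR OPERATORS WITH RAPIDLY OSCILLATING DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's method in $\mathbb R^d$ is studied for two classes of operators whose derivatives have no usable modulus of continuity: $F(x)+\varepsilon g(x/\varepsilon)$ with $\varepsilon\to0$, and $F(x)+|x|^2g(x/|x|^2)$. Here $F$ is $C^3$ with a regular zero at the origin, and $g$ is periodic, real analytic and subject to a nondegeneracy condition. We prove that most nearby starting points are drawn to the zero, without large excursions, if and only if a Lyapunov exponent is negative. In the second class the iterates then converge. In the first they come within distance $O(\varepsilon)$ of the zero, and exact convergence can fail. The exponent is negative whenever the relative amplitude of the oscillation of the derivative, in the Euclidean operator norm, is less than $1/\sqrt3$. For the first class this is the best dimension-free constant, and a semilocal theorem is also given. Examples show that the exponent can be negative for all amplitudes below $1$, whereas worst-case estimates stop at $1/2$.

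*Mathematics Subject Classification:* 65H10, 49M15, 37H15.
*Keywords:* Newton's method, uniform continuity, semilocal convergence, homogenization, Lyapunov exponent.

## 1. Introduction

This paper deals with the approximate solution of an equation

$$\mathcal F(x)=0\tag{1.1}$$

by Newton's method (**NM**)

$$x_{n+1}=N(x_n),\qquad N(x)=x-\mathcal F'(x)^{-1}\mathcal F(x).\tag{1.2}$$

The usual theory of (**NM**) rests on the continuity of the derivative. Building on [2], Argyros and Khattri [3] assume on a ball that

$$\|\mathcal F'(x_0)^{-1}(\mathcal F'(x)-\mathcal F'(y))\|\le w(|x-y|),\qquad \|\mathcal F'(x_0)^{-1}(\mathcal F'(x)-\mathcal F'(x_0))\|\le w_0(|x-x_0|),\tag{1.3}$$

where $w$ and $w_0$ are non-decreasing and tend to $0$ at $0$. They stress that $w$ can be arbitrarily larger than $w_0$. Their example is a linear function plus a small, rapidly oscillating term [3, Example 4.3].

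One would like to know what governs (**NM**) in such a situation, when $w$ carries no information. Existing results either drop $w$ and require the derivative to vary little [8, 11, 12], or replace continuity by conditions of semismoothness type [16, 17]. These results bound the worst case, and the worst case is bad. Moderate oscillations already produce chaotic orbits, as in Kepler's equation [7], and Kummer [16] constructed a Lipschitz function for which (**NM**) fails from almost every starting point.

We determine what happens for *most* starting points. The space is $\mathbb R^d$ with the Euclidean norm, and $U(x,r)$ denotes an open ball. Let $F$ be a $C^3$ map from an open set $\mathcal D\subset\mathbb R^d$ to $\mathbb R^d$, with $F(x^\star)=0$ and $A=F'(x^\star)$ invertible. Let $g\colon\mathbb R^d\to\mathbb R^d$ be non-constant, real analytic and $\mathbb Z^d$-periodic. We consider two classes:

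$$\mathcal F(x)=F(x)+\varepsilon g(x/\varepsilon),\qquad\varepsilon>0\text{ small},\tag{P}$$

$$\mathcal F(x)=F(x)+|x-x^\star|^2\,g\Big(\frac{x-x^\star}{|x-x^\star|^2}\Big),\qquad \mathcal F(x^\star)=0.\tag{C}$$

In the periodic class (P), no modulus $w$ works for all $\varepsilon$, and the solutions of (1.1) near $x^\star$ lie within $O(\varepsilon)$ of $x^\star$. The "chirp" class (C) generalizes $x+ax^2\sin(1/x)$. There $\mathcal F'(x^\star)=A$, but $\mathcal F'$ is discontinuous at $x^\star$. In class (C) we put $\varepsilon=0$.

In local considerations we use $x-x^\star$ as the coordinate. A Newton step near the origin is then approximately

$$x\mapsto T(x,\theta)=x-(A+g'(\theta)R_x)^{-1}Ax,\tag{1.4}$$

where $\theta$ is the argument of $g$, $R_x=I$ in class (P), and $R_x=I-2xx^T/|x|^2$ in class (C).

Call a triple $(B,R,b)$, consisting of two matrices and a vector, *nondegenerate* if the map $\theta\mapsto(B+g'(\theta)R)^{-1}b$ is defined and has an invertible derivative at one point at least. We assume throughout:

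**(N)** *The triple $(A,R_v,Av)$ is nondegenerate for every unit vector $v$.*

This is automatic for $d=1$. In class (P) it also holds for all irreducibly coupled systems with componentwise oscillation (Lemma 4.4).

We show that along most orbits the successive values of $\theta$ modulo $\mathbb Z^d$ act like independent random variables. This leads to the following results.

* The point $x^\star$ attracts most nearby points without large excursions if and only if a Lyapunov exponent $\lambda^+$ is negative (Theorems 3.1 and 3.2). Attraction means convergence in class (C), and reaching distance $O(\varepsilon)$ in class (P). The latter restriction cannot be removed (Example 4.3).
* In class (P) there is a semilocal theorem in which (1.3) is imposed only on the smooth part $F$. The number of steps is asymptotic to $\log(1/\varepsilon)/|\lambda^+|$ (Theorem 3.3 and Corollary 3.4).
* Let $a=\max\|A^{-1}g'\|$. The worst-case contraction factor $a/(1-a)$ requires $a<1/2$. For most points, $a<1/\sqrt3$ suffices in every dimension and $a<1/\sqrt2$ suffices for $d=1$. In class (P) these are the best dimension-free and one-dimensional constants (Theorem 4.1).

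Several tools are borrowed. The uniform distribution of a fast phase is the method of arbitrary functions of Poincaré and Hopf [13]. Discarding small sets at each step of a strongly expanding map is familiar from work on standard maps [4, 5]. Lemma 2.2 uses ideas of Furstenberg and Kifer [10], Khasminskii [15] and Kesten [14]. Attraction in measure caused by a negative exponent also occurs in the theory of riddled basins [1].

Section 2 constructs random sequences which take the place of majorizing sequences. Section 3 contains the local and semilocal convergence analysis. The sharp constants and the examples are in Section 4.

## 2. Random comparison sequences for (NM)

Let $\theta_0,\theta_1,\dots$ be independent and uniformly distributed on $\mathbb I=[0,1)^d$. Integrals in $\theta$ are over $\mathbb I$. The letter $C$ denotes constants that may change from line to line and never depend on $\varepsilon$.

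For $\zeta=(\xi_0,B,R,b_0)$ put
$$J_\zeta(\theta)=B+g'(\theta)R,\qquad T_\zeta(\theta)=\xi_0-J_\zeta(\theta)^{-1}b_0 .$$
Let $\mathcal K$ be a compact set of such $\zeta$, each with $(B,R,b_0)$ nondegenerate.

**Lemma 2.1.** *There are $C,\gamma_0>0$ and $m\ge1$ with the following property. For $\zeta\in\mathcal K$ and $0<t<1/C$ there is an open set $G_t$ with $\operatorname{vol}G_t\ge1-Ct^{\gamma_0}$, whose $t/C$-neighbourhood lies in $\mathbb I$, and on this neighbourhood*

$$\|J_\zeta^{-1}\|,\quad|T_\zeta|,\quad1/|T_\zeta|,\quad\|T_\zeta'\|,\quad\|(T_\zeta')^{-1}\|,\quad\|T_\zeta''\|\ \le\ t^{-m}.\tag{2.1}$$

*Proof.* Let $\Delta=\det J_\zeta$. The functions $\Delta$, $|\Delta T_\zeta|^2$ and $\Delta^{2d}\det T'_\zeta$ are polynomials in $\zeta$, $g'(\theta)$ and $g''(\theta)$. For fixed $\zeta$, none of them vanishes identically. By analyticity, neither does their product $D(\zeta,\theta)$.

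Hence at every $(\zeta,\theta)$ some directional derivative $\partial_e^kD$ in $\theta$, with $k\ge0$, is non-zero. It is then bounded away from zero nearby. If $k\ge1$ and $|f^{(k)}|\ge1$ on an interval, the set $\{|f|\le t\}$ has length at most $C_kt^{1/k}$ (see [6]). Fubini's theorem and compactness give
$$\operatorname{vol}\{\theta\in\mathbb I:|D(\zeta,\theta)|\le t\}\le Ct^{\gamma_0}$$
uniformly in $\zeta$, for some $\gamma_0\in(0,1]$.

Let $G_t$ consist of the points of $\mathbb I$ with $|D|>t$ and distance more than $t$ from $\partial\mathbb I$. On its $t/C$-neighbourhood we have $|D|>t/2$. The three factors of $D$ are bounded, so each has modulus at least $t/C$ there. Cramer's rule gives (2.1). □

In particular, $T_\zeta(\theta_0)$ has an absolutely continuous law, and for some $p_0>0$

$$\sup_{\zeta\in\mathcal K}\int\big(|T_\zeta|^{p_0}+|T_\zeta|^{-p_0}\big)\,d\theta<\infty.\tag{2.2}$$

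By (N), this applies to $T(v,\cdot)$ for $|v|=1$. Note that $T(x,\theta)$ is positively homogeneous of degree one in $x$. Define

$$X_{n+1}=T(X_n,\theta_n),\qquad\mathcal Pf(x)=\int f(T(x,\theta))\,d\theta,\qquad\ell(v)=\int\log|T(v,\theta)|\,d\theta.\tag{2.3}$$

By (2.2) and uniform integrability, $\ell$ is continuous on the unit sphere. For the same reason, if $|p|<p_0$, then $\mathcal P$ preserves the class of continuous $p$-homogeneous functions on $\mathbb R^d\setminus\{0\}$. The directions $v_n=X_n/|X_n|$ therefore form a Feller chain on the sphere. Its stationary probability measures $\nu$ form a non-empty compact set, and each of them is absolutely continuous. Put

$$\lambda^+=\max_\nu\int\ell\,d\nu,\qquad\lambda^-=\min_\nu\int\ell\,d\nu.\tag{2.4}$$

In class (P), and in class (C) with $d=1$, we have $T(x,\theta)=M(\theta)x$ for a matrix $M(\theta)$. We call this the *linear case*. In class (P),
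$$M(\theta)=(A+g'(\theta))^{-1}g'(\theta).$$

**Lemma 2.2.**

(a) *For $\delta>0$ and all sufficiently small $p>0$ there are positive continuous functions $V_\pm$ on $\mathbb R^d\setminus\{0\}$, homogeneous of degree $\pm p$, such that $\mathcal PV_\pm\le e^{p(\pm\lambda^\pm+\delta)}V_\pm$.*

(b) *In the linear case, $\lambda^+$ and $\lambda^-$ both equal the top Lyapunov exponent*
$$\lambda=\lim_{n\to\infty}\tfrac1n\log\|S_n\|,\qquad S_n=M(\theta_{n-1})\cdots M(\theta_0).$$

(c) *Let $\lambda^+\ge0$ and let $X_0$ be uniform in the unit ball. Then $\sup_n|X_n|=\infty$ with positive probability, and with probability one in the linear case.*

*Proof.* (a) Start from a unit vector $v$. Then $\mathbb E_v\log|X_n|=\sum_{i<n}\mathbb E_v\ell(v_i)$. Every weak limit as $n\to\infty$ of the averaged laws of $v_0,\dots,v_{n-1}$ is stationary, even if $v$ varies with $n$. Hence there is $n$ such that
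$$\lambda^--\delta/2\le\tfrac1n\mathbb E_v\log|X_n|\le\lambda^++\delta/2\qquad\text{for all }v.$$
By (2.2), $\mathbb E_v|X_n|^{\pm p}=1\pm p\,\mathbb E_v\log|X_n|+O(p^2)$ uniformly in $v$. Put $f_\pm(x)=|x|^{\pm p}$ and $\beta_\pm=e^{p(\pm\lambda^\pm+\delta)}$. For small $p$ we get $\mathcal P^nf_\pm\le\beta_\pm^nf_\pm$. The functions $V_\pm=\sum_{i<n}\beta_\pm^{-i}\mathcal P^if_\pm$ are as required.

(b) By (2.2), $\log^+\|M\|$ is integrable. So the limit $\lambda$ exists almost surely and is constant [9]. Let $X_0$ have a stationary law $\nu$. By Birkhoff's theorem, $\frac1n\log|X_n|$ converges to a limit with mean $\int\ell\,d\nu$. This limit is at most $\lambda$, so $\lambda$ is finite. The vectors $v$ with $\limsup\frac1n\log|S_nv|<\lambda$ form a proper subspace, which is $\nu$-null. Thus the limit equals $\lambda$ almost surely, and $\int\ell\,d\nu=\lambda$.

(c) Let $X_0$ have a stationary law $\nu$ with $\int\ell\,d\nu\ge0$. The shift $\Sigma(v_0,\theta_0,\theta_1,\dots)=(v_1,\theta_1,\dots)$ preserves probability. Suppose that $u=\sup_{n\ge0}\log|X_n|$ is finite almost surely. With $f=\log|X_1|$ we have $u-u\circ\Sigma\ge f$.

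For $u_k=\min(u,k)$, the difference $u_k-u_k\circ\Sigma$ has mean zero and is at least $\min(f,0)$. Fatou's lemma gives $\mathbb E(u-u\circ\Sigma)\le0\le\mathbb Ef$. Hence $u-u\circ\Sigma=f$, and so $u=\log|X_n|+u\circ\Sigma^n$ for all $n$.

Put $\chi_t(v)=\mathbb E_ve^{itu}$. By martingale convergence,
$$|\chi_t(v_n)|=\big|\mathbb E(e^{itu}\mid v_0,\theta_0,\dots,\theta_{n-1})\big|\to1 .$$
By stationarity, for $\nu$-almost every $v$ we have $|\chi_t(v)|=1$ for all rational $t$. Thus $u$ is almost surely a function $h(v_0)$. For $\nu$-almost every $v$, the vector $T(v,\theta_0)$ then lies almost surely in
$$\{x:\log|x|+h(x/|x|)=h(v)\}.$$
This set meets each ray at most once, so it is Lebesgue null. This contradicts absolute continuity.

The sequence is therefore unbounded with positive probability. Since $\nu$ is absolutely continuous, the same holds for $X_0$ uniform in the ball.

In the linear case, the event $\{\sup\|S_n\|<\infty\}$ contains its preimage under the Bernoulli shift. Its probability is thus $0$ or $1$, and we have just excluded $1$. So the vectors with bounded orbit almost surely form a proper subspace, which is a null set. □

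The next lemma says that a Newton step spreads a uniform distribution almost uniformly over each small set that it reaches.

**Lemma 2.3.** *There are $C>0$ and $\gamma\in(0,1/4]$ with the following property. Let $\zeta\in\mathcal K$ and $0<\kappa<1/C$. Let the functions $\xi,j,b$ be within $\kappa$ of $\xi_0,J_\zeta,b_0$ in $C^2(\mathbb I)$, and put $H=\xi-j^{-1}b$. Let $\mathbb R^d$ or $\mathbb R^d\setminus\{0\}$ be partitioned into Borel sets $Q$ of positive measure, such that those meeting $U(0,\kappa^{-1/8})$ have diameter at most $\kappa^{1/2}$.*

*Then there is a Borel set $\Gamma\subset\mathbb I$ with $\operatorname{vol}\Gamma\ge1-C\kappa^\gamma$ on which $j$ is invertible and*

$$|H-T_\zeta|\le\kappa^{1/2},\qquad|T_\zeta|\ge\kappa^{1/4},\qquad|H|<\kappa^{-1/8}.\tag{2.5}$$

*Moreover, for every $Q$ meeting $H(\Gamma)$ and every Borel set $E\subset Q$,*

$$\operatorname{vol}(\Gamma\cap H^{-1}E)\ge(1-\kappa^{1/4})\operatorname{vol}(\Gamma\cap H^{-1}Q)\,\frac{\operatorname{vol}E}{\operatorname{vol}Q}.\tag{2.6}$$

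*Proof.* Put $\Lambda=\kappa^{-1/20}$ and define $t$ by $t^{-5m}=\Lambda$. Let $G'$ be the neighbourhood of $G_t$ in Lemma 2.1. On $G'$ the Banach lemma gives $\|j^{-1}\|\le2t^{-m}$. The functions $H,H',H''$ are polynomials of degree at most three in $j^{-1}$, with coefficients formed from $\xi,j,b$ and their derivatives. They therefore differ from $T_\zeta,T_\zeta',T_\zeta''$ by at most $C\kappa t^{-4m}\le\kappa\Lambda$. For small $\kappa$, it follows that (2.5) holds on $G'$, and that $\|(H')^{-1}\|\le\Lambda$ and $\|H''\|\le\Lambda$ there.

Let $\theta\in G_t$. The ball $W=U(\theta,\Lambda^{-2}/2)$ lies in $G'$, and $\|H'(\theta)^{-1}H'-I\|\le1/2$ on $W$. So $H$ is a diffeomorphism on $W$, its inverse is $2\Lambda$-Lipschitz, and $H(W)\supset U(H(\theta),\Lambda^{-3}/4)$.

The set $Q$ containing $H(\theta)$ has diameter at most $\Lambda^{-10}$, so it lies in $H(W)$. Call $W\cap H^{-1}Q$ the *branch* of $\theta$. Its diameter is at most $2\Lambda^{-9}$. Hence $\log|\det H'|$ varies on it by at most
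$$d\Lambda^2\cdot2\Lambda^{-9}\le\kappa^{1/4}.$$
By change of variables, (2.6) holds with this branch in place of $\Gamma$.

Any branch meeting the branch of $\theta$ lies in $W$ and is mapped onto the same $Q$. Since $H$ is injective on $W$, the two coincide. The distinct branches are thus disjoint, and there are countably many because each has positive measure. Let $\Gamma$ be their union. Then $G_t\subset\Gamma\subset G'$, and (2.6) follows by summation. □

**Cells.** We now apply this to (**NM**). A *cell* is a set $Q=\psi(\mathbb I)$ on which the argument of $g$ runs through one period. In the local coordinate, for some $k\in\mathbb Z^d$,
$$\psi(\theta)=\varepsilon(k+\theta)-x^\star\quad\text{in (P)},\qquad\psi(\theta)=\frac{k+\theta}{|k+\theta|^2}\quad\text{in (C)}.$$
Its *centre* is $z=\psi(\frac12,\dots,\frac12)$. Put $r=|z|$, $v=z/r$ and
$$\kappa=\kappa(z)=C_0(r+\varepsilon/r),$$
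where $C_0\ge1$ is a large fixed constant.

If $\kappa$ is small, the functions
$$\xi=\psi/r,\qquad j=\mathcal F'\circ\psi,\qquad b=(\mathcal F\circ\psi)/r$$
are within $\kappa$ of $v$, $A+g'R_v$ and $Av$ in $C^2(\mathbb I)$. In class (P) this follows from $F\in C^3$ and $\psi'=\varepsilon I$. In class (C) it follows from $\psi'=O(r^2)$, $\psi''=O(r^3)$ and
$$\mathcal F'(x)=F'(x)+2g(\theta)x^T+g'(\theta)R_x,\qquad x=\psi(\theta).$$
Also, the minimum of $|\det\psi'|$ is at least $1-\kappa$ times its maximum.

The cells, magnified by $1/r$, satisfy the diameter condition of Lemma 2.3. In class (P) their diameter is $\sqrt d\,\varepsilon/r$. In class (C) a cell meeting a small ball $U(0,s)$ has diameter $O(s^2)$, which gives $O(r\kappa^{-1/4})$ after magnification. So Lemma 2.3 applies to $H=(N\circ\psi)/r$. Put
$$q(Q,Q')=(1-2\kappa^{1/4})\operatorname{vol}\{\theta\in\Gamma:N(\psi(\theta))\in Q'\}.$$

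**The cell chain.** These numbers are the transition probabilities of a Markov chain on cells which may die. At step $n$ it dies if $\theta_n\notin\Gamma$, and also, independently, with probability $2\kappa^{1/4}$. Otherwise it moves to the cell containing $N(\psi(\theta_n))$. From a cell where $\kappa$ is not small, it dies.

Let $Z_n$ be the centre of the $n$-th cell. With $\kappa=\kappa(Z_n)$, the probability of dying at the next step is at most $C\kappa^\gamma$. On survival, (2.5) shows that every point $x$ of the new cell satisfies

$$|x-T(Z_n,\theta_n)|\le2\kappa^{1/2}|Z_n|\le2\kappa^{1/4}|T(Z_n,\theta_n)|.\tag{2.7}$$

By (2.6), for $E\subset Q'$ the proportion of points of $Q$ that $N$ sends into $E$ is at least $q(Q,Q')\operatorname{vol}E/\operatorname{vol}Q'$. Backward induction gives, for $E\subset Q_n$,

$$\frac{\operatorname{vol}\{x_0\in Q_0:\ x_i\in Q_i\ (i<n),\ x_n\in E\}}{\operatorname{vol}Q_0}\ \ge\ \frac{\operatorname{vol}E}{\operatorname{vol}Q_n}\prod_{i<n}q(Q_i,Q_{i+1}).\tag{2.8}$$

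Summing over itineraries, and using a monotone class argument for infinite ones, we obtain the following.

**Comparison principle.** *Consider a measurable set of sequences of cells, each infinite or ended by a fixed stopping rule. The proportion of $x_0\in Q_0$ whose Newton orbit is defined and follows one of these sequences is at least the probability that the cell chain follows one of them without dying.*

Over finitely many steps we need a limit theorem in two settings.

**I.** Either class, with all points magnified by $1/r$, where $r+\varepsilon/r\to0$. Here $\Omega=\mathbb R^d\setminus\{0\}$ and $X_n$ is given by (2.3).

**II.** Class (P) in the original coordinates, with $\varepsilon\to0$. Here $\Omega=\{x\in\mathcal D:F(x)\ne0\}$, the triples $(F'(x),I,F(x))$ with $x\in\Omega$ are assumed nondegenerate, and

$$X_{n+1}=X_n-\big(F'(X_n)+g'(\theta_n)\big)^{-1}F(X_n).\tag{2.9}$$

**Lemma 2.4.** *In either setting, let $x_0$ and $X_0$ have the same fixed density, and let $O\subset\Omega^{n+1}$ be open. Let the Borel set $E$, which may vary during the limit, fill at least a proportion $\beta$ of every cell. Then*
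$$\liminf\ \mathbb P\big((x_0,\dots,x_n)\in O,\ x_n\in E\big)\ge\beta\,\mathbb P\big((X_0,\dots,X_n)\in O\big).$$

*Proof.* It suffices to prove the bound with $O$ on the right replaced by an open set $O'$ with compact closure in $O$. So only cells in a fixed compact subset of $\Omega$ matter.

In setting II, define the cell chain on these cells by applying Lemma 2.3 to $H=N\circ\psi$, with $\zeta=(z,F'(z),I,F(z))$ and $\kappa=C\varepsilon$. Then (2.8) holds as before.

In both settings, $\kappa$ and the diameters of the cells tend to zero uniformly. Replacing the initial density by its cell averages changes probabilities by $o(1)$. Thus, by (2.8), the probability on the left is at least $\beta\,\mathbb P((Z_0,\dots,Z_n)\in O')-o(1)$.

Let $f\in C_c(\Omega)$, with $f=0$ after death. By Lemma 2.3, the difference
$$\mathbb E(f(Z_1)\mid Z_0=z)-\mathbb E(f(X_1)\mid X_0=z)$$
tends to zero uniformly. The second term is continuous in $z$. Backward induction gives $\mathbb E\prod_{i\le n} f_i(Z_i)\to\mathbb E\prod_{i\le n} f_i(X_i)$ for continuous $f_i$ supported in our compact set. This is vague convergence of the joint laws, which implies the required lower bound for the open set $O'$. □

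The last lemma is a mean-square substitute for the Banach lemma.

**Lemma 2.5.** *Let $P$ be a random matrix with $\mathbb EP=0$ and $\|P\|\le a<1$. For every unit vector $v$,*

$$\mathbb E|(I+P)^{-1}Pv|^2\le\mu(a)^2,\qquad\mu(a)=\frac{a\sqrt{1+a^2}}{1-a^2}.\tag{2.10}$$

*Moreover, $\mu(a)<1$ if and only if $a<1/\sqrt3$.*

*Proof.* Put $u=(I+P)^{-1}v$ and $D(y)=a^2|y|^2-|Py|^2\ge0$. Expanding both sides in the scalar products of $u$, $Pu$ and $P^2u$ verifies the identity
$$a^2(1+a^2)|v|^2-2a^2\langle v,Pv\rangle-(1-a^2)^2|Pu|^2=|P^2u-a^2u|^2+D(u+a^2Pu)+(1-a^4)D(Pu).$$
The right side is non-negative, and $Pu=(I+P)^{-1}Pv$. Taking expectations gives (2.10). Finally, $(1-a^2)^2-a^2(1+a^2)=1-3a^2$. □

## 3. Local and semilocal convergence analysis of (NM)

For $K>1$ consider the shell
$$\mathcal S_K=\{x:K\varepsilon<|x-x^\star|<1/K\}.$$
Let $\tau\le\infty$ be the first $n$ with $x_n\notin\mathcal S_K$.

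**Theorem 3.1.** *Let $\mathcal F$ belong to class (P) or (C) and satisfy (N). Assume that $\lambda^+<0$ or $\lambda^->0$. For every $\delta>0$ there are $C,p>0$, independent of $\varepsilon$, such that the following holds for $K\ge C$.*

*Call $x_0$ $K$-regular if, for all finite $n\le\tau$, the iterate $x_n$ is well defined and*

$$K^{-1}e^{(\lambda^--\delta)n}|x_0-x^\star|\le|x_n-x^\star|\le Ke^{(\lambda^++\delta)n}|x_0-x^\star|.\tag{3.1}$$

*Then the $K$-regular points fill at least a proportion $1-CK^{-p}$ of every cell and of every ball $U(x^\star,r)$.*

*Proof.* We may decrease $\delta$ so that $\lambda^++\delta<0$ or $\lambda^--\delta>0$. Points outside $\mathcal S_K$ are trivially regular. A cell meeting $\mathcal S_K$ has a centre with $K\varepsilon/2\le|z|\le2/K$, so $\kappa(z)\le C/K$.

Start the cell chain in such a cell. Stop it at the first time $\tau'$ at which its cell misses $\mathcal S_K$. Let $\mathcal A_n$ be the event that it is alive at time $n$ and $n\le\tau'$.

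Take $V_\pm$ from Lemma 2.2(a), with $\delta/4$ in place of $\delta$ and with $p\le\gamma$. These functions are continuous, positive and homogeneous. So for large $K$, (2.7) gives
$$V_\pm(Z_{n+1})\le e^{p\delta/4}V_\pm(T(Z_n,\theta_n))\qquad\text{on }\mathcal A_{n+1}.$$
By induction,

$$\mathbb E\big[(|Z_n|/|Z_0|)^{\pm p};\ \mathcal A_n\big]\le Ce^{np(\pm\lambda^\pm+\delta/2)}.\tag{3.2}$$

By Markov's inequality, the probability that $\mathcal A_n$ occurs while

$$\frac4K\,e^{(\lambda^--\delta)n}\le\frac{|Z_n|}{|Z_0|}\le\frac K4\,e^{(\lambda^++\delta)n}\tag{3.3}$$

fails is at most $CK^{-p}e^{-np\delta/2}$. The sum over $n$ is at most $CK^{-p}$.

Next, the probability that the chain dies before it is stopped is at most

$$C\sum_n\mathbb E\big[\,|Z_n|^p+(\varepsilon/|Z_n|)^p;\ \mathcal A_n,\ n<\tau'\big].\tag{3.4}$$

Suppose that $\lambda^++\delta<0$. By (3.2), the terms $|Z_n|^p$ contribute at most $C|Z_0|^p\le CK^{-p}$. The other terms vanish if $\varepsilon=0$, so let $\varepsilon>0$.

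If the chain starts from $|z|\le2^iK\varepsilon$, then by (3.2) it is alive and unstopped at time $n$ with probability at most $C2^{ip}e^{-np\delta/2}$. Its expected running time is therefore at most $C(i+1)$. By the strong Markov property, this also bounds the expected number of visits, from any start, to the range $2^{i-1}K\varepsilon\le|z|\le2^iK\varepsilon$. The terms $(\varepsilon/|Z_n|)^p$ thus contribute at most
$$C\sum_{i\ge0}(i+1)(2^iK)^{-p}\le CK^{-p}.$$

If $\lambda^--\delta>0$, the two kinds of terms exchange roles. The terms $(\varepsilon/|Z_n|)^p$ are summed by (3.2). The expected running time from $|z|\ge2^{-i}/K$ is at most $C(i+1)$, and this handles the terms $|Z_n|^p$. In both cases (3.4) is at most $CK^{-p}$.

So with probability at least $1-CK^{-p}$, the chain survives and satisfies (3.3) for all finite $n\le\tau'$. In the first cell, and by (2.7) in each later one, the norm of every point is within a factor $2$ of the norm of the centre. A Newton orbit with such an itinerary therefore has $\tau\le\tau'$ and satisfies (3.1). The comparison principle proves the assertion for cells. The assertion for balls follows, because the cells meeting $\mathcal S_K\cap U(x^\star,r)$ lie in $U(x^\star,2r)$. □

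For $L>1$, let $s(r,L)$ be the proportion of points $x_0\in U(x^\star,r)$ whose Newton iterates are well defined, stay in $U(x^\star,Lr)$, and

* converge to $x^\star$, in class (C);
* reach $\overline U(x^\star,L\varepsilon)$, where the iteration is stopped, in class (P).

We say that $x^\star$ is *attracting in measure* if
$$\lim_{L\to\infty}\ \liminf_{r+\varepsilon/r\to0}s(r,L)=1 .$$

**Theorem 3.2.** *Let $\mathcal F$ belong to class (P) or (C) and satisfy (N). Then $x^\star$ is attracting in measure if and only if $\lambda^+<0$. Moreover:*

(a) *In the linear case, if $\lambda\ge0$, then for every $L$ we have $s(r,L)\to0$ as $r+\varepsilon/r\to0$.*

(b) *In class (C), if $\lambda^+<0$, then $x^\star$ is a point of density one of the set of $x_0$ for which (**NM**) is well defined and*
$$e^{\lambda^-}\le\liminf_{n\to\infty}|x_n-x^\star|^{1/n}\le\limsup_{n\to\infty}|x_n-x^\star|^{1/n}\le e^{\lambda^+}.$$

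*Proof.* Suppose that $\lambda^++\delta<0$, $K=L$ and $r<K^{-2}$. By (3.1), the orbit of a $K$-regular point of $U(x^\star,r)$ stays in $U(x^\star,Lr)\subset U(x^\star,1/K)$ up to time $\tau$. In class (P) it must reach $\overline U(x^\star,L\varepsilon)$. In class (C) it converges to $x^\star$. Hence $s(r,L)\ge1-CL^{-p}$.

Suppose that $\lambda^+\ge0$, and let $c>0$ be the probability in Lemma 2.2(c). Fix $L$ and $c'<c$. For large $n$ and small $\sigma>0$, the vector $(X_0,\dots,X_n)$ lies in the open set
$$\{\max_i|x_i|>L,\ \min_i|x_i|>\sigma\}$$
with probability greater than $c'$. When $L\varepsilon/r<\sigma$, a magnified Newton orbit in this set is not counted in $s(r,L)$. Lemma 2.4 in setting I gives $\limsup s(r,L)\le1-c$ for every $L$. This proves necessity. It also proves (a), since then $c=1$.

For (b), start the cell chain at $|Z_0|<K^{-2}$. By the proof of Theorem 3.1, with probability at least $1-CK^{-p}$ it lives forever and $Z_n\to0$. The chain itself does not depend on $\delta$ or $K$. Given $\delta'>0$, apply the same estimate with $\delta'$ and $K'$ from the first time at which $|Z_n|<K'^{-2}$. Let $K'\to\infty$ and then $\delta'\to0$. It follows that, almost surely on the above event, all limit points of $|Z_n|^{1/n}$ lie in $[e^{\lambda^-},e^{\lambda^+}]$. The comparison principle transfers this to (**NM**). Since $K$ can be taken arbitrarily large as $r\to0$, (b) follows. □

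We now pass to starting points at a fixed distance from $x^\star$.

**Theorem 3.3.** *Let $\mathcal F$ belong to class (P) and satisfy (N), with $\lambda<0$. Assume that $(F'(x),I,F(x))$ is nondegenerate for every $x$ in $\Omega=\{x\in\mathcal D:F(x)\neq0\}$. Let $x_0$ and $X_0$ have the same density, independent of $\varepsilon$. Let $\Pi$ be the probability that the sequence (2.9) stays in $\Omega$ and converges to $x^\star$.*

*Given $\delta>0$, let $\Pi_{K,\varepsilon}$ be the probability that (**NM**) is well defined and stays in $\mathcal D$ until it enters $\overline U(x^\star,K\varepsilon)$, and that it does so at a step $n$ with*

$$\Big|\frac{|\lambda|\,n}{\log(1/\varepsilon)}-1\Big|\le\delta.\tag{3.5}$$

*Then*
$$\liminf_{K\to\infty}\ \liminf_{\varepsilon\to0}\ \Pi_{K,\varepsilon}\ge\Pi .$$
*If $F$ is affine and $\mathcal D=\mathbb R^d$, then $\Pi=1$.*

*Proof.* Use Theorem 3.1 with a small $\delta'<|\lambda|$, and fix a large $K$. For $\sigma>0$, let $O_k\subset\Omega^{k+1}$ be the open set defined by
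$$|x_i-x^\star|>K^{-2}\quad(i<k),\qquad\sigma<|x_k-x^\star|<K^{-2}.$$
The corresponding events are disjoint. The laws of the $X_i$ are absolutely continuous, so the limit of $\sum_k\mathbb P((X_0,\dots,X_k)\in O_k)$ as $\sigma\to0$ is at least $\Pi$.

Apply Lemma 2.4 in setting II to each $O_k$, taking for $E$ the set of $K$-regular points and $\beta=1-CK^{-p}$. If the orbit lies in $O_k$ and $x_k$ is $K$-regular, then by (3.1) it enters $\overline U(x^\star,K\varepsilon)$ after $\tau$ further steps, where
$$\frac{\log\big(\sigma/(K^2\varepsilon)\big)}{|\lambda|+\delta'}\le\tau\le1+\frac{\log(1/\varepsilon)}{|\lambda|-\delta'}.$$
For $\delta'$ small in terms of $\delta$, and for small $\varepsilon$, the number $n=k+\tau$ satisfies (3.5). Sum over $k$ using Fatou's lemma, and let $\sigma\to0$. This gives $\liminf_{\varepsilon\to0}\Pi_{K,\varepsilon}\ge(1-CK^{-p})\Pi$.

If $F$ is affine, then almost surely $X_n-x^\star=S_n(X_0-x^\star)$ never vanishes and tends to zero. □

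The probability $\Pi$ can be bounded from data of Kantorovich type.

**Corollary 3.4.** *In class (P), let $F$ satisfy (1.3) on $\overline U(\bar x,R)\subset\mathcal D$, with $\bar x$ in place of $x_0$. Assume that $|F'(\bar x)^{-1}F(\bar x)|\le\eta$, that $w_0(R)<1$, and that*
$$\eta+\int_0^{t^\star}w_0(t)\,dt\le t^\star\qquad\text{for some }t^\star<R.$$
*Assume also that, for all $x$ in this ball and all unit vectors $v$, the triple $(F'(x),I,v)$ is nondegenerate and*

$$\int\big|(F'(x)+g'(\theta))^{-1}g'(\theta)v\big|^2\,d\theta\le\mu^2.\tag{3.6}$$

*Put $\rho=R-t^\star$, and suppose that*
$$\vartheta=\alpha+\mu(1+\alpha)<1,\qquad\text{where }\alpha=\frac{\int_0^1w(t\rho)\,dt}{1-w_0(R)}.$$
*Then $F$ has a unique zero $x^\star$ in $U(\bar x,R)$. It satisfies $|x^\star-\bar x|\le t^\star$ and $\lambda\le\log\mu<0$. For every initial density on $U(x^\star,\rho)$, Theorem 3.3 applies on that ball with*
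$$\Pi\ge1-\frac{\vartheta^2}{\rho^2}\,\mathbb E|x_0-x^\star|^2 .$$

*Proof.* The map $x\mapsto x-F'(\bar x)^{-1}F(x)$ has Lipschitz constant at most $w_0(R)<1$, and it sends $\overline U(\bar x,t^\star)$ into itself. This gives the existence and uniqueness of $x^\star$. Jensen's inequality and (3.6) give $\ell\le\log\mu$, so $\lambda\le\log\mu$.

Let $x\in U(x^\star,\rho)$, $e=x-x^\star$ and $e'=e-F'(x)^{-1}F(x)$. Then
$$e'=F'(x)^{-1}\int_0^1\big[F'(x)-F'(x-te)\big]e\,dt,$$
so $|e'|\le\alpha|e|$. One step of (2.9) replaces $e$ by
$$e'+(F'(x)+g'(\theta))^{-1}g'(\theta)(e-e'),$$
whose $L^2$ norm in $\theta$ is at most $\vartheta|e|$.

Thus $|X_n-x^\star|^2$, stopped on leaving $U(x^\star,\rho)$, is a supermartingale. Its mean at time $1$ is at most $\vartheta^2\mathbb E|x_0-x^\star|^2$, which gives the bound on the probability of leaving. On the event of never leaving, its mean at time $n$ is at most $\vartheta^{2n}\rho^2$. So $X_n\to x^\star$ almost surely on that event. □

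**Remark 3.5.** If $\|F'(x)^{-1}g'(\theta)\|\le a<1$, then Lemma 2.5 gives (3.6) with $\mu=\mu(a)$, because $\int g'\,d\theta=0$. In contrast with [2, 3], the criterion does not involve the modulus of continuity of $\mathcal F'$, the derivative that (**NM**) actually uses.

## 4. Applications

### 4.1. Application I: the admissible amplitude

**Theorem 4.1.** *Let $a=\max_\theta\|A^{-1}g'(\theta)\|$.*

(a) *In either class, assume (N). If $a<1/\sqrt3$, or if $d=1$ and $a<1/\sqrt2$, then $x^\star$ is attracting in measure.*

(b) *Let $a_0>1/\sqrt3$ and let $d$ be sufficiently large, or let $a_0>1/\sqrt2$ and $d=1$. Then in class (P), with $F(x)=x$, there is a trigonometric polynomial $g$ satisfying (N) for which $a\le a_0$ and $\lambda>0$.*

*Proof.* (a) For a fixed unit vector $v$, the matrix $P=A^{-1}g'(\theta)R_v$ has mean zero and norm at most $a$. Also $T(v,\theta)=(I+P)^{-1}Pv$. Lemma 2.5 and Jensen's inequality give $\lambda^+\le\log\mu(a)$.

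For $d=1$, use $\log|P|\le\log a$ and bound the convex function $-\log(1+P)$ by its chord over $[-a,a]$. This gives $\lambda\le\log(a/\sqrt{1-a^2})$. In both cases Theorem 3.2 applies.

(b) We may assume $a_0<1$. Fix $a_1$ strictly between the relevant threshold and $a_0$, and write $M[P]=(I+P)^{-1}P$. We proceed in three parts.

**Part I: a finite distribution of matrices.** Let $O_1,\dots,O_k$ be orthogonal matrices. Consider
$$P=a_1O_j\operatorname{diag}(\sigma_1,\dots,\sigma_d)\,O_j^T,$$
where the index $j$ and the signs $\sigma_i=\pm1$ are independent and uniform. We claim that the $O_j$ can be chosen so that, for some $c>0$,

$$\mathbb E\log|M[P]v|\ge3c\qquad\text{for all unit }v.\tag{4.1}$$

For $d=1$, the left side equals $\log(a_1/\sqrt{1-a_1^2})>0$.

In general, for fixed $j$,
$$|M[P]v|^2=\sum_i(O_j^Tv)_i^2\,\frac{a_1^2}{(1+\sigma_ia_1)^2}.$$
This quantity is at least $a_1^2/4$. Its mean is $\mu(a_1)^2>1$, and its variance is at most $C\sum_i(O_j^Tv)_i^4$, with $C$ depending only on $a_1$.

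The Haar average of $\sum_i(O^Tv)_i^4$ is $3/(d+2)$. Approximating Haar measure, choose the $O_j$ so that the average over $j$ is at most $4/d$ for all unit $v$. Taylor's formula gives $\mathbb E\log|M[P]v|\ge\log\mu(a_1)-C/d$. This proves (4.1) for large $d$.

**Part II: realization by a derivative.** Choose $\delta>0$ so that $a_1+3\delta\le a_0$, and so that
$$\log|M[\tilde P]v|\ge\log|M[P]v|-c\qquad\text{whenever }\|\tilde P-P\|\le2\delta,\ |v|=1,$$
for each of the finitely many invertible matrices $P$ above. One more smallness condition on $\delta$, depending only on $d$, is imposed in Part III.

Split $\mathbb I$ into $k$ equal slabs. Let $\chi_j$ be a smooth cutoff with values in $[0,1]$, supported inside the $j$-th slab and equal to $1$ on most of it. Let $s$ be a smooth $1$-periodic function with $|s'|\le1$, such that $s'=1$ and $s'=-1$ on intervals of length nearly $1/2$. Applying $s$ componentwise, put
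$$g_0(\theta)=\frac{a_1}n\sum_j\chi_j(\theta)\,O_j\,s(nO_j^T\theta),$$
and extend $g_0$ periodically.

For large $n$ we have $\|g_0'\|\le a_1+\delta$. As $n\to\infty$, the vector $nO_j^T\theta$ becomes equidistributed modulo $\mathbb Z^d$ on each slab. So we can arrange that, outside a set $E$ of arbitrarily small measure, $g_0'$ takes the values $P$ in exactly the proportions of Part I.

Now choose $d$ points $\theta^1,\dots,\theta^d$ near which $g_0$ vanishes. In a tiny ball about $\theta^i$, add a cutoff of the map $\theta\mapsto(\theta-\theta^i)_i\,(\theta-\theta^i)$. This preserves the preceding properties, and gives
$$g_0'(\theta^i)=0,\qquad g_0''(\theta^i)[\xi,v]=v_i\xi+\xi_iv.$$

**Part III: an analytic example.** Let $g_1$ be a trigonometric polynomial within $\delta$ of $g_0$ in $C^2$. Put
$$h(\theta)=(4\pi^2)^{-1}(\sin2\pi\theta_i)_{i\le d},\qquad g=g_1+th,\quad0\le t\le\delta .$$
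Then $\|g'\|\le a_0$, and $g'$ and $g''$ are within $2\delta$ of $g_0'$ and $g_0''$.

Given a unit vector $v$, take $i$ with $|v_i|\ge d^{-1/2}$. At $\theta^i$, the derivative of $T(v,\cdot)$ is within $O(\delta)$ of the map $\xi\mapsto v_i\xi+\xi_iv$, whose determinant is $2v_i^d$. Hence (N) holds if $\delta$ is small in terms of $d$.

As a polynomial in $t$, $\det g'$ has leading coefficient $\det h'$. For every complex $z$, the mean of $\log|t-z|$ over $[0,\delta]$ is at least $\log(\delta/(2e))$. So for some $t$,
$$\int_E\log|\det g'|\,d\theta\ge\int_E\log|\det h'|\,d\theta+d\operatorname{vol}(E)\log\frac{\delta}{2e}.$$
The right side tends to zero with $\operatorname{vol}E$, because $\log|\det h'|$ is integrable.

Since $\|g'\|\le1$, we have $|M[g']v|\ge|\det g'|/2$ for unit $v$. Together with (4.1), this gives
$$\ell(v)\ge2c\,(1-\operatorname{vol}E)+\int_E\log\frac{|\det g'|}2\,d\theta>0$$
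for all unit $v$, provided $E$ was chosen small enough. Thus $\lambda>0$. □

### 4.2. Application II: equations with large oscillations

For a particular $g$, the exponent can be negative far beyond the bounds of Theorem 4.1. In the two scalar examples the period is $2\pi$, which amounts to rescaling $x$.

**Example 4.2.** Let $\mathcal F(x)=x+ax^2\sin(1/x)$ with $a>0$. Jensen's formula gives
$$\lambda=\frac1{2\pi}\int_0^{2\pi}\log\Big|\frac{a\cos\theta}{1-a\cos\theta}\Big|\,d\theta=\begin{cases}\log\dfrac a{1+\sqrt{1-a^2}},&a<1,\\[2mm]0,&a\ge1.\end{cases}$$
So the root $0$ is attracting in measure exactly when $a<1$. In that case, from a set of starting points of density one at $0$,
$$|x_n|^{1/n}\to\frac a{1+\sqrt{1-a^2}}.$$

For $1/2<a<1$, the function $N(x)/x$ takes the value $-1$ arbitrarily near $0$. Since $N$ is odd, two-cycles accumulate at the root. In this range, no theorem asserting convergence from a whole neighbourhood can apply.

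**Example 4.3.** Let $\mathcal F(x)=x+\frac\varepsilon2\sin(x/\varepsilon)$, so that $\lambda=\log(2-\sqrt3)<0$. In the variable $y=x/\varepsilon$, the Newton map is
$$y\mapsto\frac{y\cos y-\sin y}{2+\cos y}.$$
It has the superattracting cycles $\{\pm(2k+1)\pi\}$ for all $k\ge0$. Given $L$, choose a bounded open interval $Y$ about such a point whose orbits stay outside $[-L,L]$.

Let $K$ be large and let $r+\varepsilon/r\to0$. Start the cell chain from a uniformly chosen point of $U(0,r)$. By the proof of Theorem 3.1, with probability at least $1/2$ it leaves $\mathcal S_K$ alive through the inner boundary. By (2.5), it then lands in a cell where $K^{3/4}/C\le|y|\le K$.

There are finitely many such cells, and in the variable $y$ they do not depend on $\varepsilon$. The Newton map takes the value $y/3$ where $\cos y=1$ and the value $-y$ where $\cos y=-1$. So, for large $K$, each of these cells contains an open set that is mapped into $Y$.

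By (2.8), $\limsup s(r,L)<1$ for every fixed $L$. A proportion of starting points bounded away from zero is trapped by cycles. Thus in class (P) one cannot assert convergence to the exact solution, or omit the limit $L\to\infty$.

For systems, the following lemma verifies nondegeneracy.

**Lemma 4.4.** *Let $g(\theta)=(\varphi_1(\theta_1),\dots,\varphi_d(\theta_d))$, where each $\varphi_i$ is analytic, $1$-periodic and non-constant. If the matrix $B$ is irreducible and $b\ne0$, then $(B,I,b)$ is nondegenerate.*

*Proof.* The derivative of $u(\theta)=(B+g'(\theta))^{-1}b$ is
$$-(B+g')^{-1}\operatorname{diag}(\varphi_i''u_i).$$
By analyticity, it suffices to show that no $u_i$ vanishes identically.

The values of $g'$ contain an open set of diagonal matrices. So if $u_i\equiv0$, then the $i$-th component of
$$(B+Z^{-1})^{-1}b=\sum_{k\ge0}(-ZB)^kZb$$
vanishes for all small invertible $Z=\operatorname{diag}(z_1,\dots,z_d)$.

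In the graph of $B$, take a shortest path $i=i_0,\dots,i_k$ from $i$ to the support of $b$. Any path contributing to the monomial $z_{i_0}\cdots z_{i_k}$ is also shortest and has the same vertices. Their order is fixed by their distances from $i$, so it is the same path. The coefficient of this monomial is therefore
$$(-1)^kB_{i_0i_1}\cdots B_{i_{k-1}i_k}b_{i_k}\ne0,$$
a contradiction. □

**Example 4.5.** Consider the boundary value problem
$$-u''+\varepsilon\varphi(u/\varepsilon)=f,\qquad u(0)=u(1)=0,$$
where $\varphi$ is analytic, $1$-periodic and non-constant, with $|\varphi'|\le8a$ and $a<1$. Central differences with step $h=1/(d+1)$ give a system of class (P), with $F(x)=Ax-b$ and $A=h^{-2}\operatorname{tridiag}(-1,2,-1)$. Condition (N) holds by Lemma 4.4.

The entries of $A^{-1}$ are $h$ times values of the Green function. Hence $\|A^{-1}\|\le1/8$ and $|A^{-1}e_j|^2\le h/16$. The numbers $\varphi'(\theta_j)$ are independent with mean zero. So for $P=A^{-1}g'(\theta)$ and $|v|=1$ we have $\|P\|\le a$ and
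$$\int|Pv|^2\,d\theta=\sum_jv_j^2\,|A^{-1}e_j|^2\int_0^1\varphi'(t)^2\,dt\le4a^2h .$$
Since $|T(v,\theta)|\le|Pv|/(1-a)$, we obtain
$$\lambda\le\log\frac{2a\sqrt h}{1-a}.$$

Thus $\lambda<0$ for every $a<1$ on all sufficiently fine meshes. For each such fixed mesh, Theorem 3.3 applies as $\varepsilon\to0$, with $\Pi=1$ for any initial density. For instance, when $a=0.9$ and $h=10^{-4}$, the worst-case bound $a/(1-a)$ for one step is $9$, while the typical factor $e^\lambda$ is at most $0.18$.

## References

[1] J. C. Alexander, J. A. Yorke, Z. You and I. Kan, *Riddled basins*, Internat. J. Bifur. Chaos 2 (1992), 795–813.

[2] J. Appell, E. De Pascale, J. V. Lysenko and P. P. Zabrejko, *New results on Newton–Kantorovich approximations with applications to nonlinear integral equations*, Numer. Funct. Anal. Optim. 18 (1997), 1–17.

[3] I. K. Argyros and S. K. Khattri, *On the convergence of Newton's method under uniform continuity conditions*, Nonlinear Funct. Anal. Appl. 17 (2012), 519–537.

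[4] A. Blumenthal, *Statistical properties for compositions of standard maps with increasing coefficient*, Ergodic Theory Dynam. Systems 41 (2021), 981–1024.

[5] A. Blumenthal, J. De Simoi and K. Zhang, *Diffusion limit for a slow-fast standard map*, Comm. Math. Phys. 374 (2020), 187–210.

[6] A. Carbery, M. Christ and J. Wright, *Multidimensional van der Corput and sublevel set estimates*, J. Amer. Math. Soc. 12 (1999), 981–1015.

[7] E. D. Charles and J. B. Tatum, *The convergence of Newton–Raphson iteration with Kepler's equation*, Celestial Mech. Dynam. Astronom. 69 (1998), 357–372.

[8] A. Dubin, *An improved convergence theorem for the Newton method under relaxed continuity assumptions*, arXiv:1503.03543 (2015).

[9] H. Furstenberg and H. Kesten, *Products of random matrices*, Ann. Math. Statist. 31 (1960), 457–469.

[10] H. Furstenberg and Y. Kifer, *Random matrix products and measures on projective spaces*, Israel J. Math. 46 (1983), 12–32.

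[11] J. M. Gutiérrez and M. A. Hernández, *Newton's method under weak Kantorovich conditions*, IMA J. Numer. Anal. 20 (2000), 521–532.

[12] J. M. Gutiérrez, Á. A. Magreñán and N. Romero, *On the semilocal convergence of Newton–Kantorovich method under center-Lipschitz conditions*, Appl. Math. Comput. 221 (2013), 79–88.

[13] E. Hopf, *On causality, statistics and probability*, J. Math. and Phys. 13 (1934), 51–102.

[14] H. Kesten, *Sums of stationary sequences cannot grow slower than linearly*, Proc. Amer. Math. Soc. 49 (1975), 205–211.

[15] R. Khasminskii, Stochastic Stability of Differential Equations, 2nd ed., Springer, Heidelberg, 2012.

[16] B. Kummer, *Newton's method for non-differentiable functions*, in: Advances in Mathematical Optimization, Akademie-Verlag, Berlin, 1988, 114–125.

[17] L. Qi and J. Sun, *A nonsmooth version of Newton's method*, Math. Programming 58 (1993), 353–367.
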